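# The Cost of Manipulating Nanson's and Baldwin's Rules in Large Random Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

How many manipulators are needed to elect a given candidate under Nanson's or Baldwin's rule when the other $n$ votes are uniformly random? We answer this question asymptotically when the number $m$ of candidates tends to infinity and $n/\ln m\to\infty$. Let $\Lambda=\sqrt{(2/3)\,n\ln m}$. With high probability, the smallest successful coalition has size $(1/5+o(1))\Lambda$ under both rules, against $(1/2+o(1))\Lambda$ under Borda. More generally, we determine the cost of every candidate as a function of its Borda score, and give a polynomial time method that comes within $\varepsilon\Lambda$ of this cost. Identical votes are asymptotically optimal under Nanson's rule but not under Baldwin's. Finally, when $m^{20}\le n\le m^{O(1)}$, methods that read only the Borda scores need at least $5/2-o(1)$ times the optimal number of manipulators to elect a given candidate.

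## Introduction

A voting rule can resist manipulation in two ways: a successful coalition may have to be large, or its votes may be hard to compute. Narodytska, Walsh and Xia (2011) proved that adding elimination rounds to Borda, as Nanson's and Baldwin's rules do, makes manipulation NP-hard even for one voter. They also ran five heuristics on random elections with equally many voters and candidates, and concluded that the two rules appear harder to manipulate in practice than Borda. The optimum was out of reach in their larger elections. What is it? Do the elimination rounds raise it or lower it?

We answer these questions for uniformly random votes when $m\to\infty$ and $n/\ln m\to\infty$, which includes the case $m=n$. The table gives the size of the smallest coalition in units of $\Lambda=\sqrt{(2/3)\,n\ln m}$. Each entry holds with high probability, up to $o(1)$.

| Preferred candidate | Borda | Nanson | Baldwin |
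|---|---|---|---|
| Fixed before the votes are drawn | $1/2$ | $1/5$ | $1/5$ |
| The one with the lowest Borda score | $1$ | $1$ | $1-1/\sqrt5$ |

We have three further results. Firstly, a polynomial time method comes arbitrarily close to these values. Secondly, the value $1/5$ can be reached with identical votes under Nanson's rule, whilst Baldwin's rule needs two different votes. Thirdly, a method that reads only the Borda scores cannot beat Borda's constant $1/2$. This covers three of the five heuristics of Narodytska, Walsh and Xia. We prove this last result only for $m^{20}\le n\le m^{O(1)}$.

Elimination helps the coalition because it lets the coalition choose who stays in the election. Some candidates are strong overall but happen to do badly against the preferred candidate. The coalition keeps these candidates in, and uses them to push the real rivals below the average.

## Preliminaries

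There is a set $C$ of $m$ candidates, and $n$ non-manipulators whose votes are independent uniformly random linear orders on $C$. A coalition sees these votes and adds $k$ votes in order to elect a candidate $p$. The *cost* of $p$ is the least $k$ for which this is possible. Ties are broken by a fixed order on $C$, which may depend on $p$.

Throughout, $m\to\infty$ and $n/\ln m\to\infty$. *With high probability* (w.h.p.) means with probability tending to 1. All $o(\cdot)$ terms are uniform in $p$ and in the coalition's votes. We write $u_+=\max\{u,0\}$, and $\|\cdot\|$ is the Euclidean norm.

Let $M(a,b)$ be the number of non-manipulators who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. Let $k\,q(a,b)$ be the same margin among the manipulators, so that $|q|\le1$. A set in place of a candidate denotes an average. For example, $M(a,T)=|T|^{-1}\sum_{b\in T}M(a,b)$. We define the *strength* of $a$ and the *residual* of $a$ against $b$ by
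$$x_a=M(a,C)/\Lambda,\qquad e(a,b)=M(a,b)/\Lambda-x_a+x_b .$$
The strength is a centred and rescaled Borda score. We write $x(T)$ for the average strength in $T$. When $p$ is understood, we associate with each candidate $b$ the point
$$z_b=(x_b,\ e(p,b))\in\mathbb R^2 .$$

## Nanson's and Baldwin's Rules in Random Elections

Suppose that $T$ is the set of remaining candidates, and let $\kappa=k/\Lambda$. Counting all $n+k$ votes, the Borda score of $a$ in $T$ exceeds the average score by $\Lambda|T|\,s(a,T)/2$, where
$$s(a,T)=x_a-x(T)+e(a,T)+\kappa\,q(a,T).\tag{1}$$

Baldwin's rule eliminates one candidate with the least $s(a,T)$. Nanson's rule eliminates all candidates with $s(a,T)<0$. If there are none, tie-breaking eliminates all but one candidate. Both rules repeat until one candidate is left, and we call the resulting sequence of sets the *run*. Under both rules, if $a$ is eliminated from $T$ and $p$ survives, then
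$$s(a,T)\le0\quad\text{and}\quad s(a,T)\le s(p,T).\tag{2}$$
Both rules elect $p$ if the run reaches a set in which $p$ is the Condorcet winner.

We need two lemmas about random votes. The first says that strengths and residuals have the tails of independent Gaussians.

**Lemma 1.** *Fix $\eta>0$, $\rho\ge0$ and $w\in\mathbb R^2$ with $0<\|w\|<1$. There is an integer $t=t(\eta)$ such that the following hold w.h.p.*

*(a) $|x_a|\le1+\eta$ and $|e(a,b)|\le2$ for all $a,b$.*

*(b) For all $p\ne a$, at most $m^{(1-\rho^2)_++\eta}$ candidates $b$ have $\|(x_b,e(p,b),e(a,b))\|\ge\rho$.*

*(c) For all $p$, at least $m^{1-\|w\|^2}$ candidates $b\ne p$ have $\|z_b-w\|\le\eta$.*

*(d) $|e(A,B)|\le\eta$ for all disjoint sets $A,B$ of size $t$.*

**Proof:** Let $Z_1,\dots,Z_n$ be independent, centred, uniformly bounded vectors of fixed dimension whose average covariance tends to $I/3$. Put $Z=\Lambda^{-1}\sum_vZ_v$. As $(\ln m)/\Lambda\to0$, Taylor expansion gives, for each fixed $\omega$,
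$$\ln\mathbb E\exp(\langle\omega,Z\rangle\ln m)=(\|\omega\|^2/4+o(1))\ln m .$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $Z$ satisfies a large deviation principle with speed $\ln m$ and rate function $\|\cdot\|^2$. In particular,
$$\Pr(\|Z\|\ge\rho)\le m^{-\rho^2+o(1)},\qquad \Pr(\|Z-w\|<\eta)\ge m^{-(\|w\|-\eta)_+^2-o(1)}.\tag{3}$$

Take independent uniform variables $U_{va}\in[0,1]$, and let voter $v$ rank the candidates by decreasing $U_{va}$. Define $\varphi(u,u')=\operatorname{sgn}(u-u')-2(u-u')$. For $0<|u-u'|<1$ this equals $1-2((u-u')\bmod1)$. Hence, if one argument is fixed and the other is uniform, $\varphi$ is uniform on $[-1,1]$, with mean 0 and variance $1/3$. Put
$$\tilde x_a=\Lambda^{-1}\sum_v(2U_{va}-1),\qquad\tilde e(a,b)=\Lambda^{-1}\sum_v\varphi(U_{va},U_{vb}).$$
Then $M(a,b)/\Lambda=\tilde x_a-\tilde x_b+\tilde e(a,b)$. We first prove the lemma for $\tilde x$ and $\tilde e$.

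Part (a), with $3/2$ in place of 2, follows from (3) and a union bound.

For (d), the variables $\varphi(U_{va},U_{vb})$ with $(a,b)\in A\times B$ are uncorrelated. So (3) applies to $t\,\tilde e(A,B)$ and gives $\Pr(|\tilde e(A,B)|\ge\eta)\le m^{-t^2\eta^2+o(1)}$. There are at most $m^{2t}$ pairs of sets, so any $t>2/\eta^2$ works.

For (b), condition on all the variables $U_{vp}$ and $U_{va}$. The vectors $(\tilde x_b,\tilde e(p,b),\tilde e(a,b))$ with $b\ne p,a$ are then independent and identically distributed. Each is $\Lambda^{-1}$ times a sum of $n$ independent centred vectors whose coordinates have variance $1/3$. The conditional covariance of two coordinates of the $v$th vector is a bounded function of $(U_{vp},U_{va})$ with mean 0. By Hoeffding's inequality, w.h.p. the averages of these covariances are $O(\sqrt{(\ln m)/n})=o(1)$ for all $p,a$.

On this event (3) holds conditionally. It holds uniformly, because it applies to every sequence of such conditionings. Apart from $b=p,a$, the count in (b) is therefore binomial with mean at most $m^{1-\rho^2+o(1)}$. Likewise, conditioning on the $U_{vp}$ alone, the count in (c) is binomial with mean at least $2m^{1-\|w\|^2}$. Chernoff bounds give failure probability $\exp(-m^{\Omega(1)})$ in both cases, which allows a union bound over $p,a$.

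Finally, given the variables $U_{va}$ of one candidate $a$, the number $m\Lambda x_a$ is a sum of $n(m-1)$ independent signs and has mean $(m-1)\Lambda\tilde x_a$. Hoeffding's inequality gives
$$\Pr\big(|x_a-(1-1/m)\tilde x_a|>m^{-1/4}\big)\le2m^{-\sqrt m/3}.$$
So w.h.p. $x-\tilde x$, and hence $e-\tilde e$, is uniformly $o(1)$. The lemma follows from its version for $\tilde x,\tilde e$ with $\eta/2$ and a slightly smaller $\rho$. (For $\rho=0$, part (b) is trivial.) $\Box$

The second lemma says that, however the coalition votes, only a few candidates gain or lose much from their residuals.

**Lemma 2.** *Fix $0<\eta<1$. W.h.p., for every decreasing sequence of subsets of $C$ there is a set $X$ of $O(\ln m)$ candidates such that $|e(a,T)|\le\eta$ for all $a\notin X$ and all $T$ in the sequence with $|T|\ge\ln m$.*

**Proof:** Take $t$ from Lemma 1(d) with $\eta/4$, and let $|T|\ge\ln m$. Suppose that a set $A$ of $t$ candidates all have $e(a,T)>\eta/2$. Averaging (d) over the $t$-subsets of $T\setminus A$ gives $e(A,T\setminus A)\le\eta/4$. Since $|e|\le2$, we get $e(A,T)\le\eta/4+4t/|T|$, a contradiction for large $m$. The same argument applies to negative values. So fewer than $2t$ candidates have $|e(a,T)|>\eta/2$.

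Divide the sequence into $O(\ln m)$ segments, within each of which the size stays at least $1-\eta/8$ times its initial value. Within a segment, $e(a,T)$ differs from its initial value by at most $4\cdot\eta/8$. Let $X$ consist of the exceptional candidates for the first set of each segment. $\Box$

## Unweighted Manipulation

The cost of a candidate is governed by the function
$$F(x,\kappa)=\big\|\big((1-\kappa)_+,\ (1-x-2\kappa)_+\big)\big\|.$$
For $x\in[-1,1]$ we have $F(x,0)\ge1\ge F(x,(1-x)/2)$, and $F$ is strictly decreasing in $\kappa$ while it is positive. So $F(x,\kappa)=1$ has exactly one solution $\kappa\ge0$, namely
$$\beta(x)=\frac{3-2x-\sqrt{4-2x-x^2}}5 .$$
This formula is continuous on a neighbourhood of $[-1,1]$, which w.h.p. contains all the strengths.

**Theorem 1.** *Let the votes be uniformly random, with $m\to\infty$ and $n/\ln m\to\infty$, and fix $\varepsilon>0$. W.h.p. the cost of every candidate $p$, divided by $\Lambda$, is within $\varepsilon$ of*

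- *$\beta(x_p)$ under Baldwin's rule,*
- *$\max\{\beta(x_p),-x_p\}$ under Nanson's rule,*
- *$(1-x_p)/2$ under the Borda rule.*

A candidate fixed in advance has $x_p=o(1)$ w.h.p., since $M(p,C)$ has mean 0 and variance at most $n$. The value $\beta(0)=1/5$ comes from $(4/5)^2+(3/5)^2=1$. The weakest candidate has $x_p=-1+o(1)$ by Lemma 1(a,c), and $\beta(-1)=1-1/\sqrt5$. This gives the table in the introduction. The formulas for Nanson's and Baldwin's rules differ on $[-1,1]$ exactly when $x<1/\sqrt2-1$.

**Proof:** We prove the lower bounds and the statement about Borda here. The other two upper bounds follow from Theorem 3 below.

Fix a small $\eta>0$ and let $A=\{a:x_a\ge1-\eta\}$. Lemma 1(c), with centre $(1-\eta/2,0)$ and radius $\eta/2$, gives $|A|\ge m^{\eta/2}$. Suppose that $\kappa\Lambda$ manipulators elect $p$ under Nanson's or Baldwin's rule. Let $X$ be the set that Lemma 2 gives for this run.

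The first set in the run of size less than $|A|/2$ misses more than half of $A$. Hence some $a\in A\setminus X$ is eliminated from a set $T$ with $|T|\ge|A|/2$. By (1) and (2),
$$x(T)\ge1-\kappa-2\eta,\qquad e(p,T)\ge1-x_p-2\kappa-2\eta.\tag{4}$$

The point $(x(T),e(p,T))$ is the average of the points $z_b$ with $b\in T$. By Lemma 1(b), all but $m^{\eta/4}=o(|T|)$ of these lie in the unit disc. By Lemma 1(a), the others are bounded. So their average has norm at most $1+\eta$, and (4) gives $F(x_p,\kappa)\le1+4\eta$. By compactness, this implies $\kappa\ge\beta(x_p)-\varepsilon$ once $\eta$ is small enough in terms of $\varepsilon$.

Under Nanson's rule, $p$ must also have $s(p,C)\ge0$ to survive the first round. As $s(p,C)=x_p+\kappa q(p,C)$, we get $\kappa\ge-x_p$.

Under Borda, comparing $p$ with a member of $A$ gives $x_p+\kappa\ge1-\eta-\kappa$, which is the lower bound. Conversely, take an even $k$ with $\kappa=(1-x_p)/2+2\eta+o(1)$. Let $H=\{b\ne p:x_b\le\eta\}$, so that $|H|=(1-o(1))m$ by Lemma 1(b). All manipulators rank $p$ first and $H$ next. Half of them list $H$ in some order and half in the opposite order. Members of $H$ then have $s\le\eta+o(1)$, and the other rivals have $s\le1-\kappa+o(1)$. Both bounds are less than $s(p,C)=x_p+\kappa-o(1)$. $\Box$

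## Weighted Manipulation

We now give weights to the manipulators, keeping the other votes unweighted, and ask for the least total weight. The lower bounds above used only $|q|\le1$, so they still hold. A single weighted manipulator acts like a coalition whose members all vote alike. Narodytska, Walsh and Xia showed that identical votes are optimal for Nanson's rule with three candidates. They are also asymptotically optimal for Nanson's rule in our setting, but not for Baldwin's.

**Theorem 2.** *Under the assumptions of Theorem 1, let $p$ be fixed in advance. The following hold w.h.p. With Nanson's rule, one manipulator of weight at most $(1/5+\varepsilon)\Lambda$ can elect $p$. With Baldwin's rule, two manipulators of equal weight and total weight at most $(1/5+\varepsilon)\Lambda$ can elect $p$, but no single manipulator of weight at most $0.21\Lambda$ can.*

**Proof:** The positive statements follow from Theorem 3 with $x=0$.

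Suppose that one manipulator of weight $\kappa\Lambda\le0.21\Lambda$ elects $p$ under Baldwin's rule. Choose $X$, $a$ and $T$ as in the proof of Theorem 1. By (4), $e(p,T)\ge0.58-3\eta$.

Since $a$ has the lowest score in $T$, every $b\in T\setminus X$ satisfies
$$x_b\ge1-0.21\,(1+q(b,T))-3\eta .$$
With a single vote, the numbers $q(b,T)$ for $b\in T$ are equally spaced from $-1+1/|T|$ to $1-1/|T|$. Also, all but $o(|T|)$ members of $T$ have $e(p,b)\le\sqrt{1-x_b^2}$. Therefore
$$e(p,T)\le\frac1{0.42}\int_{0.58}^1\sqrt{1-(u-3\eta)^2}\,du+o(1).$$
At $\eta=0$ the first term equals $\big(\arccos0.58-0.58\sqrt{1-0.58^2}\big)/0.84<0.572$. This is a contradiction for small $\eta$. $\Box$

## Approximation Methods

The lower bound tells us what to aim for when $x_p=0$. We want to reach a set whose members have $z_b$ close to $(4/5,3/5)$. Such candidates are rare, so we cannot reach this set in one step. Our method, which we call **Ladder**, uses a sequence of ever smaller and stronger groups of helpers. Each group removes enough rivals for the next group to outnumber those that are left.

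**Parameters.** Fix $x\in[-1,1]$ and $\kappa>\beta(x)$. Then $F(x,\kappa)<1$, and in particular $x+2\kappa>0$. Choose $g\in(0,x+2\kappa)$ so close to $x+2\kappa$ that the curve
$$w(u)=\big((u-\kappa)_+,\ (u-g)_+\big)$$
has $\lambda:=\|w(1)\|<1$. If $x+\kappa>0$, we also require $g\ge\kappa$. Put
$$\tau=x+2\kappa-g,\qquad u_0=\min\{\kappa,g\},\qquad\delta=(1-\lambda)u_0/2,\qquad u_j=u_0+j\delta .$$
Let $r$ be the least index with $u_r>1$, and let $\gamma=\min\{\delta/4,(u_r-1)/2\}$. Write
$$w_j=w(u_j)=(\xi_j,y_j),\qquad\rho_j=\|w_j\|,\qquad\theta_j=(1-u_j/\kappa)_+ .$$

The points $w_j$ are at least $\delta$ apart, and their coordinates are nondecreasing in $j$. The function $\|w(u)\|$ is convex, is $\sqrt2$-Lipschitz and vanishes at 0. So for $j<r$,
$$\rho_{j+1}\le\lambda u_j+\sqrt2\,\delta<u_j-\delta/2.\tag{5}$$
In particular $0=\rho_0<\rho_1<\dots<\rho_r<1$. The definitions also give
$$\xi_j-\kappa\theta_j=u_j-\kappa,\qquad x+y_j+\kappa\ge u_j-\kappa+\tau,\qquad\xi_j\le u_j-2\delta.\tag{6}$$

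**Votes.** Fix a small $\eta>0$. Let $H_0$ consist of all $b\ne p$ with $\|z_b\|\le\eta^2$. For $1\le j\le r$, let $H_j$ consist of any $\lceil m^{1-\rho_j^2}\rceil$ candidates $b\ne p$ with $\|z_b-w_j\|\le\eta^2$. These groups are disjoint, and they exist w.h.p. by Lemma 1(c). Let $D$ contain the remaining candidates other than $p$. Every manipulator votes
$$p\succ H_r\succ\dots\succ H_1\succ H_0\succ D,$$
with $D$ in a fixed order. The order within the groups depends on the rule.

- For Nanson's rule, all manipulators list each $H_j$ in the same fixed order.
- For Baldwin's rule, the first $\lceil k(1+\theta_j)/2\rceil$ manipulators list $H_j$ in this order, and the others list it in reverse.

If $x+\kappa>0$ then every $\theta_j$ is 0. For even $k$, the method then uses just two different votes for Baldwin's rule, each $k/2$ times.

**Theorem 3.** *Under the assumptions of Theorem 1, fix $x\in[-1,1]$ and $\kappa>\beta(x)$. For Nanson's rule suppose also that $\kappa>-x$. For all sufficiently small $\eta>0$, w.h.p. Ladder elects every $p$ with $|x_p-x|\le\eta$ using any number $k$ of manipulators with $|k-\kappa\Lambda|\le2$.*

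**Proof:** Constants in $O(\eta)$ depend only on the parameters fixed before $\eta$. Let $X$ be the set that Lemma 2 gives for the run. Write $h_j=|H_j|$, and use $H_{>j}$ and similar notation for unions of groups. By Lemma 1(b), $h_0=(1-o(1))m$. We also have $h_{j+1}=o(h_j)$ and $|X|=o(h_r)$.

Let $D_j=\{a\in D:x_a>u_j-\gamma\}$. By (5) and Lemma 1(b), $|D_j|=o(h_{j+1})$ for $j<r$. By Lemma 1(a), $D_r=\emptyset$. The task of group $j$ is to eliminate
$$V_j=(D\setminus D_j)\cup H_{<j}.$$
By (6), all members of $V_j$ have strength at most $u_j-\gamma$. Once they are gone, the remaining set is contained in $\{p\}\cup D_j\cup H_{\ge j}$.

Call $T$ *$j$-pure* if $|T|\ge h_j/10$ and all but $o(|T|)$ of its members lie in $H_j$. The set $C$ is 0-pure. To compare candidates within one set, we use $\sigma(a,T)=s(a,T)+x(T)$. We make three observations.

*First, if $T$ is $j$-pure, then*
$$\sigma(a,T)\le u_j-\kappa-\gamma+O(\eta)\quad\text{for every }a\in V_j\cap T,\tag{7}$$
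*even if $a\in X$.* Indeed, any $b\in H_j$ with $|e(a,b)|>2\eta$ has $\|(z_b,e(a,b))\|^2\ge\rho_j^2+2\eta^2$. By Lemma 1(b) there are only $o(h_j)$ such $b$, so $|e(a,T)|\le3\eta$. Moreover $q(a,T)=-1+o(1)$, since every manipulator ranks $a$ below $H_j$.

*Second, suppose that all but $o(|T|)$ members of $T$ lie in $H_j\cup H_{j+1}$, and that a fraction $\alpha$ lie in $H_j$.* Here $H_{r+1}=\emptyset$. Averaging the points $z_b$ gives
$$(x(T),e(p,T))=\alpha w_j+(1-\alpha)w_{j+1}+O(\eta).\tag{8}$$
This applies to $j$-pure sets. For $j<r$ it also applies, once $V_j$ is gone, to every set of size at least $h_{j+1}/10$.

*Third, $p$ wins if it survives until $V_r$ is gone.* By (6),
$$x+\kappa+y_j-\xi_j\ \ge\ \begin{cases}\tau&\text{if }u_j\ge\kappa,\\ x+\kappa&\text{otherwise.}\end{cases}\tag{9}$$
This is positive for $j=r$, because $u_r<\kappa$ implies $\kappa>1$. When $V_r$ is gone, all remaining rivals lie in $H_r$. The total margin of $p$ over each of them is $(x+\kappa+y_r-\xi_r+O(\eta))\Lambda>0$, so $p$ is the Condorcet winner.

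**Baldwin's rule.** We show by induction that the run reaches a $j$-pure set containing $p$ and $H_{\ge j}\setminus X$, and then eliminates $V_j$ while keeping these candidates. For $j=0$ we start from $C$.

Suppose that such a set has been reached. Later sets remain $j$-pure as long as they contain $H_j\setminus X$. In any such set $T$, a candidate $b\in H_i\setminus X$ with $i\ge j$ has $q(b,T)\ge-\theta_i-o(1)$, since only $o(|T|)$ candidates are ranked above its group. So (6) and (8) give
$$\sigma(b,T)\ge u_i-\kappa-O(\eta),\qquad\sigma(p,T)\ge u_j-\kappa+\tau-O(\eta).\tag{10}$$
Both bounds exceed (7). Hence none of these candidates is eliminated while a member of $V_j$ remains. If $j=r$, we are done.

If $j<r$, consider the following rounds, for as long as $p$ and $H_{>j}\setminus X$ are all present. By (8) and $y_{j+1}\ge y_j$, the bounds (10) still hold for $p$ and for $i\ge j+1$. If $T$ meets $H_j\setminus X$, let $b$ be the last member of $T\cap(H_j\setminus X)$ in the fixed order. Then $q(b,T)\le-\theta_j+o(1)$, so
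$$\sigma(b,T)\le u_j-\kappa+O(\eta).$$
This is below the bounds (10) for $p$ and for $i\ge j+1$. So $p$ and $H_{>j}\setminus X$ survive until $H_j\setminus X$ is gone. The remaining set is then $(j+1)$-pure, which completes the induction.

**Nanson's rule.** Now $x+\kappa>0$, so (9) is positive for all $j$. Hence $s(p,T)>0$ whenever (8) applies. We show by induction that the run reaches a $j$-pure set containing $p$ and $H_{>j}\setminus X$. Again we start from $C$.

In such a set, $x(T)\ge\xi_j-O(\eta)\ge u_j-\kappa-O(\eta)$. By (7), all of $V_j$ is eliminated in this round, whilst $p$ survives. If $j=r$, we are done.

Let $j<r$, and order each set by the manipulators' common vote. Whenever (8) applies, $x(T)$ lies between $\xi_j-O(\eta)$ and $\xi_{j+1}+O(\eta)$. Therefore:

- a member of $H_{>j}\setminus X$ in the top 45% of $T$ has $s\ge\kappa/10-O(\eta)$ and survives;
- a member of $H_j\setminus X$ in the bottom 45% of $T$ has $s\le-\kappa/10+O(\eta)$ and is eliminated.

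As long as $\alpha\ge0.6$, all of $H_{>j}\setminus X$ survives. So the run reaches a set $T$ with $\alpha<0.6$ that contains $p$ and $H_{>j}\setminus X$. In this round at least $0.39|T|$ candidates survive, and at most $0.16|T|$ survivors belong to $H_j$. The next set $T'$ thus has $\alpha<0.42$. In the round after, all of $H_j\setminus X$ is eliminated and at least $0.39|T'|$ candidates survive.

In both rounds $H_{>j+1}$ lies in the top $o(1)$ fraction, so $H_{>j+1}\setminus X$ survives. Since $0.39^2|T|\ge h_{j+1}/10$, the resulting set is $(j+1)$-pure. This completes the induction. $\Box$

To obtain the upper bounds in Theorem 1, choose for each $x\in[-1,1]$ a value of $\kappa$ that exceeds the claimed cost by $\varepsilon/2$, and a sufficiently small $\eta$. Finitely many of the intervals $(x-\eta,x+\eta)$ cover $[-1,1]$, and w.h.p. they contain all the strengths. For fixed $\varepsilon$ we therefore need only a finite table of parameters, and the votes are computed in polynomial time. Every larger coalition succeeds too, since Theorem 3 allows both parities of $k$ and two opposite votes cancel.

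We next compare Ladder with earlier heuristics. Call a method *score-based* if the $k$ votes that it proposes depend only on $p$, $k$ and the Borda scores of the non-manipulators' profile. The method may try every $k$ and test whether $p$ wins. Examples are Reverse (Zuckerman, Procaccia and Rosenschein 2009) and Largest Fit and Average Fit (Davies et al. 2010). These three did best overall in the experiments of Narodytska, Walsh and Xia.

To analyse such methods we need to condition on the exact Borda scores. We regard antisymmetric matrices as vectors of dimension $d=\binom m2$. Let $\Pi$ be the orthogonal projection onto the matrices of the form $(c_a-c_b)_{a,b}$. Its kernel consists of the matrices with zero row sums. The decomposition in Lemma 1 shows that $M$ has covariance $\Sigma=\frac n3(I+m\Pi)$. Let $f$ be the density of the centred Gaussian with this covariance. Let $\mathcal L$ be the set of antisymmetric integer matrices whose off-diagonal entries have the parity of $n$.

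**Lemma 3.** *If $n\ge m^{20}$, the law of $M$ is within $o(1)$ in total variation of the law on $\mathcal L$ with probabilities proportional to $f$.*

**Proof:** We use Yurinskii's coupling (Pollard 2002, Chapter 10). A sum of independent centred vectors $Z_v\in\mathbb R^d$ can be coupled with a centred Gaussian of the same covariance so that their distance exceeds $3\zeta$ with probability $O(B(1+|\ln B|/d))$, where $B=d\zeta^{-3}\sum_v\mathbb E\|Z_v\|^3$.

Split the voters into two nearly equal halves, so that $M=M_1+M_2$. Take $\zeta=n^{5/12}m^{1/12}$, for which $B\le(m^{19}/n)^{1/4}=o(1)$. We obtain independent pairs $(M_i,G_i)$ with $G_i$ Gaussian and $\|M_i-G_i\|\le3\zeta$ w.h.p.

Fix candidates $a,b$. Condition on all the votes in the second half, except for the order of $a$ and $b$ in votes where they are adjacent. This fixes $M_2$ apart from the entry $(a,b)$, which contains a sum of $J$ independent fair signs. Here $J$ is binomial with parameters $\lceil n/2\rceil$ and $2/m$. Adding 2 to this entry thus changes the law of $M_2$ by $O(\mathbb E(J+1)^{-1/2})=O(\sqrt{m/n})$ in total variation.

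Write $[\cdot]$ for rounding each entry to the nearest integer of the appropriate parity. W.h.p. the entries of $M_1-[G_1]$ have absolute values summing to $O(m\zeta)$. Since $m\zeta\sqrt{m/n}=(m^{19}/n)^{1/12}=o(1)$, the law of $M$ is within $o(1)$ of that of $[G_1]+M_2=[G_1+M_2]$. The covariance of $G_1$ is at least $(n/7)I$, so replacing $M_2$ by $G_2$ changes this law by $O(\zeta/\sqrt n)+o(1)=o(1)$. Hence $M$ is close in law to $[G]$, where $G=G_1+G_2$ has density $f$.

Finally, let $Y\in\mathcal L$ and let $R$ be uniform on $[-1,1]^d$. Then
$$\Pr([G]=Y)=2^d\,\mathbb Ef(Y+R)=(1+O(d/n))\,2^df(Y)\,\mathbb E\exp(-\langle R,\Sigma^{-1}Y\rangle).$$
The last expectation is always at least 1. It is $1+o(1)$ when $\|Y\|\le n^{3/4}$, which holds w.h.p. for $Y=[G]$. The lemma follows. $\Box$

**Theorem 4.** *Let the votes be uniformly random, with $m\to\infty$ and $m^{20}\le n\le m^{O(1)}$. Fix a score-based method and $\varepsilon>0$. With Nanson's or Baldwin's rule, w.h.p. the method fails to elect $p$ for every $p$ and every $k\le((1-x_p)/2-\varepsilon)\Lambda$. For a candidate fixed in advance, it therefore uses at least $5/2-o(1)$ times the optimal number of manipulators.*

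**Proof:** Fix $p$, $a\ne p$ and $k\le n$. Let $T_0,T_1,\dots$ be the run with the method's votes, and put $\Delta_i=M(p,T_i)-M(a,T_i)$. We show that $\Delta_i$ cannot rise much above $\Delta_0=(x_p-x_a)\Lambda$ while many candidates remain. All these runs are determined by $M$, so we first work with the law in Lemma 3 and transfer the conclusion at the end.

Reveal the row sums of $M$, and then reveal the row of each candidate when it is eliminated. The row sums determine the method's votes. The information revealed on reaching $T=T_i$ determines all the scores in $T$, and hence also $T'=T_{i+1}$. For $b,c\in T$ write
$$M(b,c)=M(b,T)-M(c,T)+N(b,c).$$
The matrix $N$ lies in the space $W$ of antisymmetric matrices on $T$ with zero row sums. Now $f(M)$ equals $\exp(-3\|M\|^2/(2n))$ times a function of the row sums of $M$. So, given what has been revealed, $N$ has probabilities proportional to $\exp(-3\|N\|^2/(2n))$ on a coset $N_0+\Gamma$. Here $\Gamma$ is the lattice of matrices in $W$ with even entries.

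For $Y\in W$, let $\Theta(Y)$ be the sum of these weights over $Y+\Gamma$. By Poisson summation, $\Theta(Y)$ is a constant times
$$\sum_{\nu\in\Gamma^*}\exp(-2\pi^2n\|\nu\|^2/3)\cos(2\pi\langle\nu,Y\rangle).$$
The directed triangles through one candidate, with entries $\pm2$, lie in $\Gamma$, form a basis of $W$, and have squared norm 12. A dual vector $\nu$ is determined by its inner products with them. These are integers whose squares sum to at most $12m^2\|\nu\|^2$. So the terms with $\nu\ne0$ have total absolute value at most
$$\Big(\sum_{l\in\mathbb Z}\exp\big(-\pi^2nl^2/(18m^2)\big)\Big)^{m^2}-1=o(1/m).$$
Thus $\Theta$ is constant up to a factor $1+o(1/m)$. Completing the square, we get for $\omega\in W$
$$\mathbb E\exp\langle\omega,N\rangle=\exp(n\|\omega\|^2/6)\,\frac{\Theta(N_0-n\omega/3)}{\Theta(N_0)}\le(1+o(1/m))\exp(n\|\omega\|^2/6).\tag{11}$$
By projecting onto $W$, the inequality holds for every $\omega$.

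If $p,a\in T'$, then
$$\Delta_{i+1}-\Delta_i=N(p,T')-N(a,T')=-\frac1{|T'|}\sum_{c\in T\setminus T'}\big(N(p,c)-N(a,c)\big).$$
These two linear forms in $N$ have squared norms $2/|T'|$ and $2|T\setminus T'|/|T'|^2$. The smaller of these is at most $4(1/|T'|-1/|T|)$.

Stop at the last set that contains $p$ and $a$ and has size at least $\ln m$. This is a stopping time, since $T_{i+1}$ is known on reaching $T_i$. There are at most $m$ steps, and the bounds on the squared norms telescope to at most $4/\ln m$. By (11) and the maximal inequality for nonnegative supermartingales,
$$\Pr\Big(\max_i(\Delta_i-\Delta_0)\ge\varepsilon\Lambda\Big)\le(1+o(1))\inf_{\mu>0}\exp\Big(-\mu\varepsilon\Lambda+\frac{2n\mu^2}{3\ln m}\Big)=(1+o(1))\,m^{-\varepsilon^2(\ln m)/4}.$$
There are polynomially many triples $(p,a,k)$, so w.h.p. this event occurs for none of them. By Lemma 3, the same is true of the real election.

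Now suppose that the method elects $p$ with $k$ votes. If $k>n$ there is nothing to prove, since $\Lambda=o(n)$. As in Theorem 1, some $a$ with $x_a\ge1-\varepsilon$ is eliminated from a set $T_i$ of size at least $\ln m$. By (2), $\Delta_i\ge-2k$. On the other hand,
$$\Delta_i<\Delta_0+\varepsilon\Lambda\le(x_p-1+2\varepsilon)\Lambda .$$
Hence $k>((1-x_p)/2-\varepsilon)\Lambda$. The last claim follows by comparing with Theorem 1. $\Box$

## Other Related Work

Davies et al. (2014) give a fuller account of the hardness results and heuristics for Borda, Nanson's and Baldwin's rules.

With a fixed number of candidates, the critical coalition size in random elections has order $\sqrt n$ for most common rules (Procaccia and Rosenschein 2007; Xia and Conitzer 2008; Xia 2023). Pritchard and Wilson (2009) studied its limiting distribution for scoring rules. Mossel, Procaccia and Rácz (2013) proved that the transition is smooth for a class that includes Nanson's and Baldwin's rules, in a model where existing voters change their votes. By comparison, our threshold is sharp, because $m$ grows. Dey and Narahari (2013) also consider many candidates, and ask whether scoring rules are asymptotically immune to manipulation.

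Durand (2026) analyses Nanson's and Baldwin's rules with a fixed number of candidates and votes biased towards one ranking. His notion of a set-safe Condorcet winner rests on the first inequality in (2).

The decomposition in Lemma 1 is that of Hoeffding (1948). Harrison-Trainor (2020) computed the covariance of the margins and identified its two eigenspaces. Estimate (11) is a standard smoothing argument for Gaussians on lattices, as in Micciancio and Regev (2007).

## Conclusions

We have determined the asymptotic cost of electing each candidate under Nanson's and Baldwin's rules, for uniformly random votes with $m\to\infty$ and $n/\ln m\to\infty$. For a candidate fixed in advance, the elimination rounds reduce the cost to two fifths of its value under Borda, and a nearly optimal manipulation can be found in polynomial time.

Several questions remain open. For example, does Theorem 4 hold when $m=n$? Our proof needs many more voters. As a second example, how quickly are the limits approached? At $m=n=128$, the best heuristics of Narodytska, Walsh and Xia use about $0.6\Lambda$ manipulators on uniform votes, and our asymptotic results do not say how much can be saved at that size. As a third example, what is the exact constant for a single weighted manipulator under Baldwin's rule?
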